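# How Much Can an Audit for Expertise Gain over Matched Pairs?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ExpertTest of Alur et al. (2023) checks whether a human forecaster uses information beyond the recorded features by swapping predictions between similar cases. We determine, up to constants, the largest factor by which any other audit can outperform it. We consider binary outcomes and predictions, under the original smoothness condition with a known metric. An audit is judged by the smallest $\delta$ at which it detects every expert whose predictions have conditional covariance at least $\delta$ with the outcome throughout the feature space.

With a simple rule for the number of pairs, ExpertTest is optimal up to a constant among tests that are valid conditionally on the features, for every feature distribution. Tests that are valid only unconditionally, under all feature distributions, can do better. With $n$ observations and doubling dimension at most $d$, their largest possible gain has order $\min\{d,\log n\}$. For Euclidean features in $\mathbb R^d$ it has order
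$$\sqrt{\min\{d,\log n\}\cdot\min\{d,\log n/\log\log n\}},$$
which saturates at $\log n/\sqrt{\log\log n}$. For uniform features on a cube of dimension $d\ge3$, an explicit kernel test gains the full factor $d$ in large samples.

## 1 Introduction

Before a prediction task is automated, one would like to know whether the people who now perform it use information that an algorithm will never see. Alur et al. (2023) treat this as a test of whether the outcome $Y$ and the human prediction $\hat Y$ are independent given the features $X$. Their procedure, ExpertTest, pairs similar cases and asks whether exchanging predictions within pairs makes them worse. They prove that it is asymptotically valid if the expert's behavior varies smoothly with $X$, without assuming that the outcome does.

They study power by simulation, and suggest that a more elaborate method, such as a kernel test, is likely to be more powerful in high dimensions. A minimax rate for one class of feature distributions would not settle this, since a competing test might exploit the geometry of the distribution at hand. We therefore ask:

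> *Over all feature distributions, how much weaker can expertise be and still be detected, if ExpertTest is replaced by the best audit for that distribution?*

**An illustration: why there is room to improve.** Suppose the features are uniform on a cube in $\mathbb R^d$ and paired cases lie at distance $r$. Once the sample is fixed, a Lipschitz forecasting rule can change by about $r$ across most of the pairs. A test that conditions on the features must allow for this. But the rule is chosen before the sample is drawn. It has one gradient direction at each point, so across a randomly oriented pair it typically changes by at most about $r/\sqrt d$. A test can use this slack only if it also verifies that the features are well spread out.

**Contributions.** We answer the question for binary variables, a known metric, and expertise that is present at every feature value.

1. We identify one quantity, the *matching radius*, that governs both ExpertTest and the best conditionally valid test (Theorem 1).
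2. Our main result is a finite-sample lower bound for every feature distribution $\mu$. It applies to every test whose level holds under all feature distributions, even a test designed for $\mu$ (Theorem 2).
3. We construct distributions and tests attaining this bound, up to constants, for every dimension and sample size, in both general and Euclidean spaces (Theorem 3).

The closest results are due to Armstrong and Kolesár (2021), who prove optimality of matching conditionally on the design, and Chen et al. (2026), who compare pairs with an oracle test when the joint conditional law is smooth. To our knowledge, the largest gap between conditional and unconditional tests under a Lipschitz null had not been determined. Appendix A discusses these works and the origins of our tools.

**Organization.** Section 2 defines the problem and Section 3 specifies the version of ExpertTest that we analyze. Section 4 states the results, Section 5 treats uniform features, and Section 6 discusses limitations. All proofs are in the appendices.

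## 2 Setup and question of interest

Let $(\mathcal X,m)$ be a complete separable metric space, with closed balls $B(x,r)$. We observe $n\ge16$ independent copies of $(X,Y,\hat Y)\in\mathcal X\times\{-1,1\}^2$. Write $Q(\cdot\mid x)$ for the law of $\hat Y$ given $X=x$, and set
$$p(x)=\mathbb E[Y\mid X=x],\qquad q(x)=\mathbb E[\hat Y\mid X=x].$$
We assume throughout that
$$Q(\hat y\mid x)\le\big(1+m(x,x')\big)\,Q(\hat y\mid x')\qquad\text{for all }\hat y,x,x'. \tag{1}$$
With $\mathcal X=[0,1]^d$ and $m(x,x')=C\|x-x'\|_2$, this is the smoothness condition of Alur et al. (2023). The function $p$ is unrestricted.

Condition (1) makes $q$ 1-Lipschitz. Indeed, it bounds $q(x)-q(x')$ by both $m(x,x')(1+q(x'))$ and $m(x,x')(1-q(x))$, and we can average the two bounds. Conversely, (1) holds whenever $q$ is $\frac12$-Lipschitz and $|q|\le\frac12$. A function with these two properties on a subset extends to $\mathcal X$, by McShane's extension followed by truncation.

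**Hypotheses.** The null $\mathcal H_0$ consists of all laws satisfying (1) under which $Y$ and $\hat Y$ are independent given $X$. The law of $X$ is arbitrary. The alternative $\mathcal H_1(\mu,\delta)$ consists of all laws satisfying (1) with
$$X\sim\mu,\qquad \operatorname{Cov}(Y,\hat Y\mid X)\ge\delta\quad\text{almost surely}.$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A possibly randomized test is *valid* if it rejects with probability at most $\alpha$ under every law in $\mathcal H_0$. It is *conditionally valid* if this also holds given every configuration $(x_1,\dots,x_n)$.

The *threshold* of a test at $\mu$ is the infimum of those $\delta\in(0,1]$ for which its power is at least $1-\beta$ throughout $\mathcal H_1(\mu,\delta)$, with $\inf\emptyset=1$. Let $\delta_{\rm opt}$ and $\delta_{\rm cond}$ be the infimal thresholds over valid and conditionally valid tests, respectively. The choice of test may depend on $\mu$.

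**Goal.** Compare the threshold of ExpertTest with $\delta_{\rm cond}$ and $\delta_{\rm opt}$, uniformly over $\mu$.

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $\beta$. Logarithms are natural.

## 3 ExpertTest with a data-driven number of pairs

**The test.** Repeatedly pair the two closest unused observations, and let $m_1\le m_2\le\cdots$ be the resulting distances. Keep the first
$$\hat L=\max\{L\le n/2:\ L\,m_L^2\le\alpha^2/4\} \tag{2}$$
pairs. If no $L\ge1$ qualifies, do not reject.

Let $F(D_0)$ be the number of wrong predictions in these pairs. For a fixed $K\ge4/\alpha$, form datasets $D_1,\dots,D_K$ by exchanging the two predictions in each pair independently with probability $\frac12$. Reject if
$$\frac{1+\#\{k\in[K]:F(D_k)\le F(D_0)\}}{K+1}\le\frac\alpha2 .$$
This is ExpertTest with the 0/1 loss and with ties counted conservatively. It uses neither $\mu$ nor $\delta$. We denote its threshold by $\delta_{\rm ET}$.

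**The matching radius.** Let $M(r)$ be the largest number of disjoint pairs of observations at distance at most $r$, and put $\bar M(r)=\mathbb E M(r)$. Define
$$\rho=\min\big\{1,\ \inf\{r>0:r^2\bar M(r)\ge1\}\big\}.$$
At this radius the mismatch $r$ balances the sampling error $\bar M(r)^{-1/2}$. Note that $\rho>0$ and that $r^2\bar M(r)$ is nondecreasing.

## 4 Results

We begin with tests that condition on the features.

**Theorem 1 (Optimality among conditional tests).** *The test of Section 3 is conditionally valid. For every $(\mathcal X,m)$ and every $\mu$,*
$$\delta_{\rm ET}\asymp\delta_{\rm cond}\asymp\rho .$$

The lower bound here chooses the null after seeing the features, so it does not apply to $\delta_{\rm opt}$. The comparison with $\delta_{\rm opt}$ depends on the geometry. Say that $\mathcal X$ has *doubling dimension at most $d$* if every ball is covered by $2^d$ balls of half the radius. For integers $d\ge1$, define
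$$\Gamma_{\rm met}(d,n)=\min\{d,\log n\},\qquad
\Gamma_{\rm Euc}(d,n)=\sqrt{\min\{d,\log n\}\cdot\min\Big\{d,\frac{\log n}{\log\log n}\Big\}} .$$

**Theorem 2 (A lower bound for every valid audit).** *Let $\mu$ be any feature distribution.*

*(i) If $\mathcal X$ has doubling dimension at most $d$, then $\delta_{\rm opt}\gtrsim\delta_{\rm ET}/\Gamma_{\rm met}(d,n)$. With no assumption on the dimension, $\delta_{\rm opt}\gtrsim\delta_{\rm ET}/\log n$.*

*(ii) If $\mathcal X\subseteq\mathbb R^d$ and $m(x,x')=C\|x-x'\|_2$ for some $C>0$, then $\delta_{\rm opt}\gtrsim\delta_{\rm ET}/\Gamma_{\rm Euc}(d,n)$.*

**Theorem 3 (Both factors are attained).** *Let $d\ge1$ and $n\ge16$.*

*(i) There are a finite metric space of doubling dimension at most $d$ and a distribution $\mu$ on it with $\delta_{\rm opt}\lesssim\delta_{\rm ET}/\Gamma_{\rm met}(d,n)$.*

*(ii) There are $C>0$ and a distribution $\mu$ on $[0,1]^d$, both depending on $d$ and $n$, such that $\delta_{\rm opt}\lesssim\delta_{\rm ET}/\Gamma_{\rm Euc}(d,n)$ for $m(x,x')=C\|x-x'\|_2$.*

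Together, the two theorems give the order of the largest possible ratio $\delta_{\rm ET}/\delta_{\rm opt}$.

| Range of $d$ | Doubling dimension at most $d$ | Euclidean, in $\mathbb R^d$ |
|---|---|---|
| $d\le\log n/\log\log n$ | $d$ | $d$ |
| $\log n/\log\log n\le d\le\log n$ | $d$ | $\sqrt{d\log n/\log\log n}$ |
| $d\ge\log n$ | $\log n$ | $\log n/\sqrt{\log\log n}$ |

By Theorem 1, the same table describes $\delta_{\rm cond}/\delta_{\rm opt}$. Up to constants, the entire loss is therefore due to conditioning on the features. Theorems 1–3 are proved in Appendices B–D.

## 5 A case study: uniform features on the cube

The examples in Theorem 3 vary with $n$, but the gap also appears for one fixed, familiar distribution.

**Corollary 4.** *Let $d\ge3$, let $\mu$ be uniform on $\mathcal X=[0,1]^d$, and let $m(x,x')=C\|x-x'\|_2$. Put $r_n=(C^d/n^2)^{1/(d+2)}$. For all $n\ge n_0(d,C,\alpha,\beta)$,*
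$$\delta_{\rm ET}\asymp\delta_{\rm cond}\asymp\sqrt d\;r_n,\qquad \delta_{\rm opt}\asymp\frac{r_n}{\sqrt d},$$
*with constants independent of $d$ and $C$.*

The illustration in Section 1 suggested a gain of $\sqrt d$, but the true gain is $d$. The better test divides the cube into blocks of side $b$, measured in the metric $m$. Two cases in one block are typically at distance of order $b\sqrt d$. However, a fixed space of at most $8^d$ dimensions approximates every 1-Lipschitz function on the block to root mean square error $b/\sqrt d$.

The test weights each pair by the projection kernel of this space. The cost in variance is exponential in $d$, which is offset by enlarging $b$ by a constant factor. A penalty for pairs that fall in the same small cell keeps the test valid when the features are not uniform. Appendix F proves the corollary.

## 6 Discussion and limitations

The suggestion of Alur et al. (2023) is correct in our model: a kernel test can beat ExpertTest by a factor that grows with the dimension. For Euclidean features, however, no valid test gains more than $O(\log n/\sqrt{\log\log n})$ in any dimension. This factor compares effect sizes at a fixed $n$. The corresponding ratio of sample sizes can be far larger, since $r_n$ decays slowly.

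Our alternative requires expertise at almost every feature value. If an expert adds information only where cases have no close neighbors, greedy pairing can miss it, and our comparison does not apply. We also assume that the metric, including the constant $C$, is known.

Finally, Theorem 2 concerns tests whose level holds for all feature distributions and all outcome regressions. It does not cover an auditor who restricts either one under the null. The gap in Theorem 3 applies to every conditionally valid version of ExpertTest, but not to versions that are valid only unconditionally.

## A Additional related work

**Conditional independence testing.** Some restriction such as (1) is necessary (Shah and Peters, 2020). Neykov et al. (2021) and Kim et al. (2022) obtain minimax rates over smoothness classes, and Hore et al. (2025) study pair swaps under monotonicity. Chen et al. (2026) show that bins of size two lose only a constant against an oracle likelihood ratio test when the joint conditional law is smooth. We allow an arbitrary outcome regression and compare with the best valid test at each feature distribution. Our validity argument follows the total variation method of Berrett et al. (2020) and Alur et al. (2023).

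**Conditioning on the design.** For treatment effects under a Lipschitz condition, Armstrong and Kolesár (2021) show that a single match is conditionally optimal when the Lipschitz constant is large, and asymptotically under sufficient overlap. Theorem 1 is in the same spirit. They also note the difficulty of obtaining sharp finite-sample bounds without conditioning.

Unconditional rates in fixed dimension are studied by Robins et al. (2009) and, for variance estimation, by Aronow and Lopatto (2026) and Dobriban et al. (2026). The exponent $2/(d+2)$ in Corollary 4 is the one predicted by the rate of Robins et al. at average smoothness $\frac12$. The new part is the dependence on $d$. Our mixtures agree on single observations, as theirs do. Replacing $\mu$ by a large random sample is a device from distribution-free inference (Barber, 2020).

**Metric geometry.** The metric case of Lemma 6 is a standard padded partition (Gupta et al., 2003), built with the exponential shifts of Miller et al. (2013). Lemma 7 combines the use of distance to a random boundary (Rao, 1999) with a distance to a measure (Chazal et al., 2011).

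The quantity $\sqrt{\log N/\log\log N}$ is known to be the optimal average distortion for embedding $N$ Euclidean points into the line. The upper bound is due to Spalding-Jamieson (2026) and the lower bound to Matoušek and Rabinovich (2001). See also Chang et al. (2024) on random zero sets. We need a guarantee at every point together with exact independence at long range, so we prove the Euclidean case of Lemma 6 directly. The proof uses the mismatched estimation identity of Verdú (2010), and averages over scales in the manner of Lee and Naor (2005).

## B Proof of Theorem 1

In this appendix and the next, set
$$R=\rho/4,\qquad \eta=(1-\alpha-\beta)/4 .$$
Call an observation *isolated* if every other observation is at distance greater than $R$. Auxiliary lemmas are proved in Appendix E.

**Lemma 5 (Matchings).** *For every $r>0$ with $\bar M(r)>0$, we have $\mathbb P(M(r)<\bar M(r)/2)\le8/\bar M(r)$. The expected number of non-isolated observations is at most $R^{-2}$.*

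**Validity.** Under the null, condition on the features, the outcomes, and the unordered predictions in each retained pair. The orientations of the pairs are then independent. By (1), the log odds of the orientation of pair $\ell$ are at most $2m_\ell$ in absolute value. Its probability is therefore within $m_\ell/2$ of $\frac12$, and its Kullback–Leibler divergence from a fair coin is at most $m_\ell^2$.

By Pinsker's inequality and (2), the orientations are within total variation $\alpha/2$ of independent fair coins. With fair coins, $D_0,\dots,D_K$ are exchangeable and the test rejects with probability at most $\alpha/2$. The conditional level is thus at most $\alpha$.

**Power.** Fix a law in $\mathcal H_1(\mu,\delta)$ and condition on the features. Swapping pair $\ell=\{i,j\}$ increases $F$ by
$$W_\ell=\tfrac12(Y_i-Y_j)(\hat Y_i-\hat Y_j)\in[-2,2].$$
Its mean is at least
$$\delta+\tfrac12\big(p(x_i)-p(x_j)\big)\big(q(x_i)-q(x_j)\big)\ge\delta-m_\ell .$$
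If $\hat L\delta^2\ge1$, then (2) gives $m_\ell\le\delta/2$. So $F(D_1)-F(D_0)$ has mean at least $\hat L\delta/4$ and variance at most $2\hat L$. By Chebyshev's inequality, it is nonpositive with probability at most $32/(\hat L\delta^2)$.

Failure to reject requires $F(D_k)\le F(D_0)$ for more than $\alpha(K+1)/4$ indices $k$. By Markov's inequality, this has probability at most $128/(\alpha\hat L\delta^2)$.

Since $\delta_{\rm ET}\le1$, we may assume that $\rho$ is below a small constant. Then $\bar M(2\rho)\ge1/(4\rho^2)$, so Lemma 5 gives $M(2\rho)\ge1/(8\rho^2)$ with probability at least $1-32\rho^2$. The greedy pairs of length at most $2\rho$ form a maximal matching at that radius, so there are at least $M(2\rho)/2$ of them. On this event,
$$\hat L\ge\lfloor\alpha^2/(16\rho^2)\rfloor .$$
Taking $\delta$ to be a large constant multiple of $\rho$ gives $\delta_{\rm ET}\lesssim\rho$.

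**The conditional lower bound.** Put $\delta=\eta R$. Consider the alternative in which $(Y,\hat Y)$ is independent of $X$, with both means zero and $\mathbb E[Y\hat Y]=\delta$.

Fix the features and give each isolated point an independent fair sign $\sigma_i$. Set $p(x_i)=\sigma_i$ and $q(x_i)=\delta\sigma_i$ at these points, and $p=q=0$ at the other sample points. This $q$ is $\frac12$-Lipschitz and bounded by $\frac12$, so it extends to a null.

After averaging over the signs, the observations are independent and the isolated ones have exactly the alternative law. Each remaining observation contributes at most $\delta^2$ to the divergence of the alternative from this mixture. Averaged over the features, the divergence is at most $\delta^2/R^2=\eta^2$. Every conditionally valid test thus has power at most $\alpha+\eta<1-\beta$. Hence
$$\rho\lesssim\delta_{\rm cond}\le\delta_{\rm ET}\lesssim\rho.\qquad\blacksquare$$

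## C Proof of Theorem 2

The null must now be drawn before the sample. We build it from a random function that varies slowly but is independent at distant points.

**Random colorings.** A random function has *range $t$* if its restrictions to any two sets at distance greater than $t$ are independent. An *$(a,t)$-coloring* of a finite metric space $S$ is a random $\sigma:S\to\{-1,1\}$ of range $t$ that has the same law as $-\sigma$ and satisfies
$$\mathbb P\big(\sigma\text{ is constant on }S\cap B(x,a)\big)\ge\tfrac12\qquad\text{for every }x\in S .$$

**Lemma 6 (Colorings of finite sets).** *Let $N\ge16$. There is $\Gamma\ge1$ such that every subset of $\mathcal X$ with at most $N$ points has an $(a,\Gamma a)$-coloring for every $a>0$. One may take $\Gamma\lesssim\log N$ in general, $\Gamma\lesssim\Gamma_{\rm met}(d,N)$ in doubling dimension at most $d$, and $\Gamma\lesssim\Gamma_{\rm Euc}(d,N)$ in the Euclidean case.*

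**Lemma 7 (From finite sets to distributions).** *Let $a>0$, $\Gamma\ge1$ and $\tau\in(0,1)$. Suppose that every subset of $\mathcal X$ with at most $1/\tau$ points has a $(6a,6\Gamma a)$-coloring. Then there is a jointly measurable random function $g:\mathcal X\to[-1,1]$ such that:*

*(i) $g$ has range $14\Gamma a$;*

*(ii) $\mathbb Eg(x)=0$ and $v(x):=\mathbb Eg(x)^2\ge\frac12$ for every $x$;*

*(iii) for every realization of $g$, the pairs with $|g(x)-g(x')|>2m(x,x')/a$ have $\mu\otimes\mu$-measure at most $2\tau$.*

Set $N=\lceil n^2/\eta\rceil$ and $\tau=\eta/N^2$. Take $\Gamma$ from Lemma 6 for sets of at most $1/\tau$ points. Since $1/\tau\lesssim n^4$, this $\Gamma$ is at most a constant times the factor in the relevant case of Theorem 2. Apply Lemma 7 with $a=R/(14\Gamma)$, and put $s=\eta a\le\frac14$.

**Two families of laws.** Define $P_g$ and $P'_g$ by taking $X\sim\mu$ and $\mathbb E[Y\mid X]=g(X)/2$ in both, and
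$$P_g:\ \ \mathbb E[\hat Y\mid X,Y]=s\,g(X),\qquad\qquad
P'_g:\ \ \mathbb E[\hat Y\mid X,Y]=s\,\frac{2v(X)}{4-v(X)}\Big(Y-\frac{g(X)}2\Big).$$
The fraction $2v/(4-v)$ lies in $[\frac27,\frac23]$, so both conditional means lie in $[-s,s]$.

Under $P_g$, the outcome and the prediction are independent given $X$. Under $P'_g$ we have $q\equiv0$, and the conditional covariance is at least $s\cdot\frac27\cdot\frac34\ge s/5$. Hence $P'_g\in\mathcal H_1(\mu,s/5)$.

Let $\mathbf P=\mathbb E_gP_g^{\otimes n}$ and $\mathbf P'=\mathbb E_g(P'_g)^{\otimes n}$.

**A valid test rarely rejects under $\mathbf P$.** The law $P_g$ may violate (1), so we compare it with a true null. Draw $N$ independent points from $\mu$, independently of $g$, and replace the feature distribution of $P_g$ by their empirical distribution.

By (iii), with probability at least $1-N^2\tau=1-\eta$, the function $sg$ is Lipschitz on these points with constant $2s/a\le\frac12$. It then extends to $\mathcal X$, and the modified law belongs to $\mathcal H_0$.

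A sample of size $n$ from the modified law repeats an index with probability at most $n^2/N\le\eta$. Given that no index repeats, its law, averaged over $g$ and the $N$ points, is $\mathbf P$. Every valid test therefore satisfies
$$\mathbf P(\text{reject})\le\alpha+2\eta. \tag{3}$$

**The two mixtures are close.** Condition on the features. Since $g$ has range $R$, under either mixture the isolated observations are independent of each other and of the remaining ones. An isolated observation at $x$ has
$$\mathbb EY=\mathbb E\hat Y=0,\qquad \mathbb E[Y\hat Y]=s\,v(x)/2$$
under both mixtures. These moments determine its law, so isolated observations contribute nothing to the divergence.

For the remaining observations we may reveal $g$, which can only increase the divergence. The outcomes then have the same law in both families. Two signs with means in $[-s,s]$ have divergence at most $4s^2/(1-s^2)\le6s^2$. By Lemma 5,
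$$\mathrm{KL}(\mathbf P'\,\|\,\mathbf P)\le6s^2/R^2\le\eta^2 .$$

Pinsker's inequality and (3) give $\mathbf P'(\text{reject})\le\alpha+3\eta<1-\beta$. So the test has power below $1-\beta$ at some $P'_g$. Thus $\delta_{\rm opt}\ge s/5\gtrsim\rho/\Gamma$, and Theorem 1 completes the proof. $\blacksquare$

## D Proof of Theorem 3

Both examples use the following test. It combines a projection kernel, the usual collision estimate of nonuniformity, and a product of bets.

**Lemma 8 (A block test).** *There is a constant $A_0=A_0(\alpha,\beta)\ge1$ with the following property. Let $u$ be a probability vector on a finite set $G$ with every $u(v)\ge1/U$. Let $V\subseteq L^2(u)$ be a subspace of dimension at most $k$ that contains the constants. Suppose $\mathcal X$ contains disjoint Borel cells $C_{j,v}$, for $j\in[J]$ and $v\in G$, with $\mu(C_{j,v})=u(v)/J$. Call $\bigcup_vC_{j,v}$ the $j$th block, and assume:*

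*(a) cells have diameter at most $\varepsilon$, and blocks have diameter at most $U\varepsilon$;*

*(b) for every 1-Lipschitz $q$ and every $j$, the vector $v\mapsto\mathbb E_\mu[q\mid C_{j,v}]$ is within $\varepsilon$ of $V$ in $L^2(u)$.*

*If $J\ge n$ and $A_0\sqrt{kJ}/n\le\varepsilon\le U^{-4}/8$, then $\delta_{\rm opt}\le8\varepsilon$.*

To bound $\rho$ from below, we count all close pairs:
$$\bar M(r)\le n^2\sup_x\mu(B(x,r)). \tag{4}$$

Each construction has an integer parameter $D$, which we may assume exceeds a large constant. Otherwise $\min\{d,\log n\}$ is bounded and the claim follows from $\delta_{\rm opt}\le\delta_{\rm ET}$. In particular, $n$ may be assumed large.

**General metrics.** Let $D=\min\{d-2,\lfloor(\log n)/10\rfloor\}$ and $U=2^D$. There are 3-regular graphs $G$ on $U$ vertices with spectral gap bounded below by an absolute constant (see Hoory et al., 2006). Thus, for the uniform measure $u$ and an absolute constant $A_1\ge1$, every function on $G$ satisfies
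$$\operatorname{Var}_u(f)\le A_1^2\max_{v\sim v'}|f(v)-f(v')|^2 .$$

Put $\varepsilon=A_0/\sqrt n$ and $b=\varepsilon/A_1$. Let $\mu$ be uniform on $\mathcal X=[n]\times G$, with
$$m\big((j,v),(j',v')\big)=|j-j'|+b\operatorname{dist}_G(v,v').$$
For each $v$, the part of a ball that lies in $[n]\times\{v\}$ is covered by four balls of half the radius. The doubling dimension is therefore at most $D+2\le d$.

Lemma 8 applies with singleton cells, $J=n$, $k=1$, and $V$ the constants. Hence $\delta_{\rm opt}\le8\varepsilon$.

A ball of radius $r=bD/2<1$ has at most $3\cdot2^{D/2}$ points. By (4),
$$r^2\bar M(r)\le A_0^2D^22^{-D/2}<1 .$$
So $\rho\ge r\gtrsim D\varepsilon$, and Theorem 1 gives (i).

**Euclidean metrics.** For uniform features our construction uses more than $D^D$ cells per block, which limits it to $D\lesssim\log n/\log\log n$. To go further, we make most coordinates discrete and leave a random fraction $\theta$ of them continuous.

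**Lemma 9 (Partly discrete cubes).** *Let $D,\Lambda\ge1$ be integers, $b>0$ and $\theta\in(0,1]$. There is a distribution $\mu$ on the Euclidean cube $[0,b\Lambda]^D$ with cells satisfying the setup and conditions (a) and (b) of Lemma 8, where*
$$J=\Lambda^D,\qquad k=8^D,\qquad U=400^{2D}D^{2\theta D},\qquad \varepsilon=b/\sqrt{\theta D}.$$
*Every ball of radius $b\sqrt D/400$ has mass at most $2\cdot32^{-D}/J$. If $\theta=1$, then $\mu$ is uniform.*

With $c=1/200$, choose
$$D=\min\{d,\lfloor c\log n\rfloor\},\qquad h=\min\Big\{D,\frac{c\log n}{\log\log n}\Big\},\qquad \theta=\frac hD,\qquad \Lambda=\lceil n^{1/D}\rceil .$$
Then $n\le J\le2^Dn$. Set $\varepsilon=A_0\sqrt{8^DJ}/n$ and $b=\varepsilon\sqrt h$. After rescaling and adding zero coordinates, $\mu$ lives on $[0,1]^d$ with $C=b\Lambda$.

We have $\log U\le12D+2h\log D\le14c\log n$ and $\varepsilon\le A_04^D/\sqrt n$. Hence $\varepsilon U^4\le A_0n^{58c-1/2}\le\frac18$, and Lemma 8 gives $\delta_{\rm opt}\le8\varepsilon$.

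Let $r=b\sqrt D/400$, so that $r\le\varepsilon D<1$. By (4),
$$r^2\bar M(r)\le\varepsilon^2D^2\cdot\frac{2n^2}{32^DJ}=2A_0^2D^24^{-D}<1 .$$
Thus $\rho\ge r=\varepsilon\sqrt{Dh}/400\gtrsim\varepsilon\,\Gamma_{\rm Euc}(d,n)$, and Theorem 1 gives (ii). $\blacksquare$

## E Proofs of auxiliary lemmas

### Proof of Lemma 5

Deleting one observation lowers $M(r)$ by at most one. It can do so only if the observation belongs to a given maximum matching, which has $2M(r)$ members. The Efron–Stein inequality gives $\operatorname{Var}M(r)\le2\bar M(r)$, and Chebyshev's inequality gives the first claim.

Now join observations at distance at most $R$. The non-isolated vertices of a graph can be partitioned into stars, each with at least two vertices. A star with $t$ vertices has diameter at most $2R$, so it supplies $\lfloor t/2\rfloor\ge t/3$ disjoint pairs at that radius. There are therefore at most $3M(2R)$ non-isolated observations. Since $2R<\rho$, we have $3\bar M(2R)<3/(4R^2)$. $\blacksquare$

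### Proof of Lemma 6

**The metric case.** Let $|S|\le N$. Put $K=\min\{N,8^d\}$, or $K=N$ if no dimension bound is assumed, and let $r=8a\log(8K)$. Choose a maximal $Z\subseteq S$ with mutual distances greater than $r$.

Give each $z\in Z$ a fair sign and an exponential variable $e_z$ of mean $8a$, all independent. A point $y$ takes the sign of the $z$ that maximizes $\min\{e_z,r\}-m(y,z)$, with ties broken in a fixed order. Some $z$ scores at least $-r$, so only points within $2r$ of $y$ can win. The coloring is therefore symmetric and has range $4r$.

Fix $x$. The set $Z_x=Z\cap B(x,3r)$ has at most $K$ points, by three applications of doubling when that is assumed. With probability at least $7/8$, all of them have $e_z\le r$.

For every real $t$ we have $\mathbb P(e_z>t+2a)\ge e^{-1/4}\,\mathbb P(e_z>t)$. Condition on the other variables and sum over the possible winners $z$. This shows that, with probability at least $e^{-1/4}>3/4$, the largest value of $e_z-m(x,z)$ on $Z_x$ exceeds all others by more than $2a$. When both events occur, all points of $S\cap B(x,a)$ have the same winner.

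**The Euclidean case.** Rescale so that $a=1$ and the metric is $|x-y|=\|x-y\|_2$. Put
$$D=\min\{d,\log N\},\qquad h=\min\{d,\log N/\log\log N\}\le D .$$
We first move the points so that unit balls have small Gaussian width, and then take the sign of a Gaussian field.

*Step 1: moving the points.* We construct $\Phi:S\to\mathbb R^d$ such that, for every $x\in S$ and a standard Gaussian vector $\gamma$,
$$|\Phi(x)-x|\le2h,\qquad \mathbb E\max_{y\in S\cap B(x,1)}\langle\gamma,\Phi(y)-\Phi(x)\rangle\le3\sqrt h. \tag{5}$$
If $h=d$, the identity works. So assume $h=\log N/\log\log N$, which gives $\log h\ge\frac12\log\log N$.

Under $\mathbb P_x$, let $\xi_t=tx+W_t$, where $W$ is standard Brownian motion in $\mathbb R^d$. Define
$$\pi_t(z)=\frac{\exp(\langle z,\xi_t\rangle-t|z|^2/2)}{\sum_{z'\in S}\exp(\langle z',\xi_t\rangle-t|z'|^2/2)},\qquad
\hat x_t=\sum_{z\in S}\pi_t(z)z,\qquad e_t(x)=\mathbb E_x|\hat x_t-x|^2 .$$
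Itô's formula gives
$$d\log\pi_t(x)=\langle x-\hat x_t,dW_t\rangle+\tfrac12|x-\hat x_t|^2\,dt .$$
The integrand is bounded, $\pi_0(x)\ge1/N$, and $\pi_1(x)\le1$. Taking expectations yields $\int_0^1e_t(x)\,dt\le2\log N$.

Let $\kappa$ be the probability measure $dt/(t\log h)$ on $[1/h,1]$. By the Cauchy–Schwarz inequality,
$$\int\sqrt{t\,e_t(x)}\;d\kappa\le\Big(\frac{2\log N}{\log h}\Big)^{1/2}\le2\sqrt h. \tag{6}$$
Set $\Phi(x)=\int\mathbb E_x\hat x_t\,d\kappa$. Since $t\ge1/h$, inequality (6) gives $|\Phi(x)-x|\le\int\sqrt{e_t(x)}\,d\kappa\le2h$.

If $|y-x|\le1$ and $t\le1$, the $\chi^2$-divergence of $\mathcal N(ty,tI)$ from $\mathcal N(tx,tI)$ is $e^{t|x-y|^2}-1\le2t$. As $\hat x_t$ is a fixed function of $\xi_t$, Cauchy–Schwarz gives, for each fixed $\gamma$,
$$\langle\gamma,\mathbb E_y\hat x_t-\mathbb E_x\hat x_t\rangle\le\sqrt{2t}\,\big(\mathbb E_x\langle\gamma,\hat x_t-x\rangle^2\big)^{1/2}.$$
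The right side does not depend on $y$, and its mean over $\gamma$ is at most $\sqrt{2t\,e_t(x)}$. Integrating against $\kappa$ and using (6) proves (5).

*Step 2: a Gaussian field of finite range.* Put $\ell=600\sqrt h$. We construct independent centered Gaussian processes $G_1,G_2$ on $\Phi(S)$ with
$$\mathbb EG_1(z)^2=1,\qquad \mathbb E\big(G_1(z)-G_1(z')\big)^2\le\frac{|z-z'|^2}{\ell^2},\qquad \mathbb E\max_z|G_2(z)|\le\frac1{100},$$
such that $G_1+G_2$ has range $O(\ell\sqrt D)$.

Suppose first that $D=d$. Take $G_2=0$, and let $G_1$ be white noise convolved with
$$\varphi(w)\propto\prod_i\cos(w_i/\ell)\,\mathbf 1\{|w_i|\le\pi\ell/2\},\qquad\|\varphi\|_2=1 .$$
The partial derivatives of $\varphi$ are orthogonal in $L^2$, each with norm $1/\ell$. This gives the increment bound. The range is at most $\pi\ell\sqrt d$.

Otherwise $D=\log N$. Give $G_1$ the covariance $\Sigma(z,z')=e^{-|z-z'|^2/(2\ell^2)}$, which satisfies the increment bound. Call a pair *far* if $\Sigma(z,z')\le(100N)^{-2}$. With independent standard Gaussians $\gamma_{zz'}$, put
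$$G_2=\sum_{\{z,z'\}\text{ far}}\sqrt{\Sigma(z,z')}\;\gamma_{zz'}\,(\mathbf 1_z-\mathbf 1_{z'}).$$
Adding $G_2$ cancels the covariance of every far pair, so the range is at most $2\ell\sqrt{\log(100N)}$. Moreover, $\mathbb E\max|G_2|\le(\sum_z\mathbb EG_2(z)^2)^{1/2}\le1/100$.

*Step 3: taking signs.* Let $H=(G_1+G_2)\circ\Phi$ and $\sigma=\operatorname{sign}H$. By (5), $\sigma$ has range $O(\ell\sqrt D)+4h=O(\sqrt{hD})$.

The Sudakov–Fernique inequality says that, among centered Gaussian processes, smaller mean square increments give a smaller expected maximum. Apply it to $G_1(z)$ and $\langle\gamma,z\rangle/\ell$. With (5) and symmetry, it gives
$$\mathbb E\max_{y\in S\cap B(x,1)}|H(y)-H(x)|\le\frac{6\sqrt h}\ell+\frac2{100}=0.03 .$$
This maximum is thus at least $\frac14$ with probability at most $0.12$. Also $\mathbb P(|H(x)|\le\frac14)\le0.2$, since $H(x)$ has variance at least one. So $\sigma$ is constant on $S\cap B(x,1)$ with probability above $\frac12$. $\blacksquare$

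### Proof of Lemma 7

Call $x$ *heavy* if $\mu(B(x,a))>\tau$. Let $Z$ be a maximal set of heavy points with mutual distances greater than $2a$. Their balls of radius $a$ are disjoint, so $|Z|\le1/\tau$. Draw a $(6a,6\Gamma a)$-coloring of $Z$.

Extend it to $\sigma:\mathcal X\to\{-1,1\}$ as follows. A point within $3a$ of $Z$ takes the color of its nearest point in $Z$, with ties broken in a fixed order. Partition the rest of $\mathcal X$ into countably many Borel sets of diameter at most $a$, and give them independent fair signs. The extension is symmetric and has range $6\Gamma a+6a\le12\Gamma a$.

A heavy point $x$ is within $2a$ of some $z\in Z$. Every $y\in B(x,a)$ then takes its color from $Z\cap B(z,6a)$. So $\sigma$ is constant on $B(x,a)$ with probability at least $\frac12$.

For $c\in\{-1,1\}$, define
$$t_c(x)=\max\big\{t\in[0,a]:\ \mu\{y:m(x,y)<t,\ \sigma(y)=c\}\le\tau\big\},\qquad
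g(x)=\sigma(x)\,\frac{t_{-\sigma(x)}(x)}a .$$
The maximum exists by continuity of $\mu$ from below. By the triangle inequality, each $t_c$ is 1-Lipschitz.

The value $g(x)$ depends only on $\sigma$ in $B(x,a)$, which gives (i). Symmetry gives $\mathbb Eg(x)=0$. We have $|g(x)|=1$ if $x$ is not heavy or if $\sigma$ is constant on $B(x,a)$, which gives (ii).

For (iii), points of the same color satisfy $|g(x)-g(x')|\le m(x,x')/a$. Points of opposite colors can violate the stated bound only if $m(x,x')<t_{-\sigma(x)}(x)$, or if this holds with $x$ and $x'$ exchanged. For each $x$, the points of the opposite color that are this close have measure at most $\tau$. $\blacksquare$

### Proof of Lemma 8

**The test.** Let $\Pi$ be the orthogonal projection onto $V$, and let $w$ be its kernel, so that $\Pi f(v)=\sum_{v'}w(v,v')f(v')u(v')$. Then
$$\sum_{v'}w(v,v')u(v')=1,\qquad |w|\le U,\qquad \|w\|^2_{L^2(u\otimes u)}=\dim V\le\min\{k,U\}.$$
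In each block containing at least two observations, take the first two. Write $(v,Y,\hat Y)$ and $(v',Y',\hat Y')$ for their cell labels, outcomes and predictions. Define
$$S=w(v,v')\,Y(\hat Y-\hat Y'),\qquad T=\frac{\mathbf 1\{v=v'\}}{u(v)}-1,\qquad Z=S-4U^3\varepsilon\,T-4\varepsilon .$$
With $\lambda=\varepsilon/(18k)$, reject if the product of $1+\lambda Z$ over these blocks is at least $1/\alpha$. The bound on $\varepsilon$ gives $|Z-S|\le1$ and $\lambda|Z|\le\frac12$.

**The mean of a score.** Take any law satisfying (1), and condition on which block, if any, contains each observation. The selected pairs are independent. Each consists of two independent draws from the law conditioned on its block.

Fix one such block, write $f(v)u(v)$ for its cell probabilities, and put $\zeta=\|f-1\|^2_{L^2(u)}$. Then $\mathbb ET=\zeta$.

Let $\bar p(v)$, $\bar q(v)$ and $c(v)$ be the two means and the covariance of $(Y,\hat Y)$ given the cell. For a cell of probability zero, set $\bar p=c=0$ and let $\bar q$ be the $\mu$-average of $q$. Then
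$$\mathbb ES=\mathbb E_{u\otimes u}\big[f(v)f(v')\,w(v,v')\,\psi(v,v')\big],\qquad \psi(v,v')=c(v)+\bar p(v)\big(\bar q(v)-\bar q(v')\big).$$
By (a) and (b), $\|\bar q-\Pi\bar q\|\le2\varepsilon$. Therefore
$$\big|\mathbb E_{u\otimes u}[w\psi]-\mathbb E_uc\big|=|\langle\bar p,\bar q-\Pi\bar q\rangle|\le2\varepsilon. \tag{7}$$
By (a) and the law of total covariance, $c(v)$ is within $\varepsilon$ of the average of $\operatorname{Cov}(Y,\hat Y\mid X)$ over the cell.

**Validity.** Under any null, $|c|\le\varepsilon$ and $|\psi|\le2U\varepsilon$. Since $\|f\otimes f-1\|^2=2\zeta+\zeta^2$, Cauchy–Schwarz and (7) give
$$\mathbb ES\le3\varepsilon+2U^{3/2}\varepsilon\big(\sqrt{2\zeta}+\zeta\big)\le4\varepsilon+4U^3\varepsilon\zeta .$$
The last step uses $2U^{3/2}\sqrt{2\zeta}\le1+2U^3\zeta$. Hence $\mathbb EZ\le0$, whatever the feature distribution. The product is nonnegative with mean at most one, so Markov's inequality gives validity.

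**Power.** Under $\mathcal H_1(\mu,8\varepsilon)$ we have $f=1$ and $c\ge7\varepsilon$. By (7), $\mathbb EZ\ge\varepsilon$. Also $\mathbb EZ^2\le(2\sqrt k+1)^2\le9k$.

For $|x|\le\frac12$ we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. So $\log(1+\lambda Z)$ has mean at least $\omega=\varepsilon^2/(36k)$ and variance at most $4\omega$. If there are $L$ pairs and $L\omega\ge2\log(1/\alpha)$, Chebyshev's inequality bounds the probability of not rejecting by $16/(L\omega)$.

Since $J\ge n$,
$$\mathbb EL\ge J\binom n2J^{-2}(1-1/J)^{n-2}\ge\frac{n^2}{11J}.$$
Thus $\omega\,\mathbb EL\ge A_0^2/396$. The argument of Lemma 5 gives $\mathbb P(L<\mathbb EL/2)\le8/\mathbb EL$. As $\omega\le1$, a large enough $A_0$ makes the total failure probability at most $\beta$. $\blacksquare$

### Proof of Lemma 9

By scaling, take $b=1$. Let
$$\nu=\theta\,\mathrm{Unif}[0,1)+(1-\theta)\,\mathrm{Unif}\{0,\tfrac1{200},\dots,\tfrac{199}{200}\}.$$
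Let $\mu_0$ be the law of $I+\xi$, where $I$ is uniform on $\{0,\dots,\Lambda-1\}^D$ and $\xi\sim\nu^D$ is independent of $I$.

**Cells.** Divide $[0,1)^D$ into half-open cubes of side $1/(200D)$. One coordinate of the cell label is determined by the mixture component, the interval of length $1/200$, and, for the continuous component only, one of $D$ subintervals. The entropy of the label under $\nu^D$ is therefore at most
$$D(\log2+\log200+\theta\log D)=\tfrac12\log U .$$
By Markov's inequality, the set $G$ of cells with mass at least $1/U$ has total mass at least $\frac12$.

Let $u$ be the normalized masses on $G$, and let $\mu$ be $\mu_0$ conditioned on the cell of $\xi$ lying in $G$. The blocks are indexed by $I$. If $\theta=1$, no cell is removed. Cells have diameter at most $1/\sqrt D\le\varepsilon$, and blocks have diameter at most $\sqrt D\le U\varepsilon$. This proves (a).

**Approximation.** We use a standard hyperbolic cross space. In $L^2(\nu)$, let $E_j$ be conditional expectation given the dyadic intervals of length $2^{-j}$. Put $\Delta_0=E_0$ and $\Delta_j=E_j-E_{j-1}$ for $j\ge1$.

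For smooth $f$, the conditional variance on such an interval is at most a quarter of the squared oscillation, and hence at most $\frac14 2^{-j}\int_0^1f'^2$. Therefore
$$\sum_{j\ge0}j\,\|\Delta_jf\|^2=\sum_{j\ge0}\|f-E_jf\|^2\le\frac12\int_0^1f'^2\,dx\le\frac1{2\theta}\int f'^2\,d\nu. \tag{8}$$

For a multi-index $\mathbf j$, let $\Delta_{\mathbf j}=\bigotimes_i\Delta_{j_i}$ and $|\mathbf j|=\sum_ij_i$. Let $V_0$ be the sum of the ranges of the $\Delta_{\mathbf j}$ with $|\mathbf j|\le D$. It contains the constants and has dimension at most $\binom{2D}D2^D\le8^D$.

For a smooth 1-Lipschitz $q$, applying (8) in each coordinate gives
$$\operatorname{dist}_{L^2(\nu^D)}(q,V_0)^2\le\frac1D\sum_{\mathbf j}|\mathbf j|\,\|\Delta_{\mathbf j}q\|^2\le\frac1{2\theta D}\int|\nabla q|^2\,d\nu^D\le\frac{\varepsilon^2}2 .$$
Every 1-Lipschitz function is a uniform limit of smooth ones, so the bound holds in general.

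Let $V$ consist of the cell averages of members of $V_0$, restricted to $G$. Averaging is a contraction, and passing to $u$ at most doubles squared norms. This proves (b).

**Small balls.** Put $t=200^2\pi$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. So each coordinate of $X\sim\mu_0$ satisfies
$$\mathbb Ee^{-t(X_i-x_i)^2}\le\frac1\Lambda\Big(\frac1{200}+\sqrt{\frac\pi t}\Big)=\frac1{100\Lambda}.$$
For $r=\sqrt D/400$ we have $tr^2\le D$. The coordinates are independent, so Markov's inequality gives
$$\mu_0(B(x,r))\le e^D(100\Lambda)^{-D}\le32^{-D}/J .$$
Finally, $\mu\le2\mu_0$. $\blacksquare$

## F Omitted details from Section 5

We prove Corollary 4. Put $A=16A_0$, and apply Lemma 9 with
$$D=d,\qquad\theta=1,\qquad\Lambda=\lfloor C/(Ar_n)\rfloor,\qquad b=C/\Lambda .$$
For large $n$ we have $Ar_n\le b\le2Ar_n$.

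The condition $\varepsilon\ge A_0\sqrt{kJ}/n$ of Lemma 8 reads $b^{d+2}\ge A_0^2\,d\,8^d\,r_n^{d+2}$, which holds by the choice of $A$. For fixed $d\ge3$ and $C$, the number $J$ grows like $n^{2d/(d+2)}$, while $U$ is fixed and $\varepsilon\to0$. The remaining conditions therefore hold for large $n$, and $\delta_{\rm opt}\lesssim r_n/\sqrt d$.

A Euclidean ball of radius $t$ has volume at most $(5t/\sqrt d)^d$. For $r=\sqrt d\,r_n/10$, inequality (4) gives
$$r^2\bar M(r)\le\frac{d\,r_n^2}{100}\,n^2\Big(\frac{r_n}{2C}\Big)^d=\frac{d\,2^{-d}}{100}<1 .$$
So $\rho\ge r$ once $r<1$. Since $\Gamma_{\rm Euc}(d,n)\le d$, Theorems 1 and 2 now give
$$\sqrt d\,r_n\lesssim\rho\asymp\delta_{\rm cond}\asymp\delta_{\rm ET}\lesssim d\,\delta_{\rm opt}\lesssim\sqrt d\,r_n .$$
All of these quantities therefore have the same order. $\blacksquare$
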